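\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\E}{\mathbb{E}}

\title{Exact Recovery of Weakly Balanced Networks:\\
An Elementary Proof via Cuts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A weakly balanced signed network splits into groups, with positive
relationships inside each group and negative ones across groups. Chiang,
Hsieh, Natarajan, Tewari and Dhillon showed that, for a bounded number of
groups, trace norm minimization recovers such a network from
$O(\tau^4 n\log^2 n)$ random entries, where $n/\tau$ is the size of the
smallest group. Their proof invokes a general matrix completion theorem. We
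give a short direct proof whose only probabilistic tool is the scalar Chernoff
bound. A random sample approximately preserves every cut in every block of the
adjacency matrix, and this one property forces exact recovery. The proof needs
no matrix concentration inequality, no splitting of the sample and no
construction of a dual certificate. It works for any number of groups and
requires only $O(\tau n\log n)$ entries.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Signed networks record hostility as well as friendship. According to the
theory of \emph{weak balance} \citep{Davis}, their members tend to form groups
that are friendly within and hostile to one another. In practice only a few of
the relationships are known, and the \emph{sign prediction problem} asks for
the rest.

\citet{Hsieh} and \citet{Chiang} proposed to predict the missing signs by
choosing the completion of smallest trace norm. Their main guarantee
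\citep[Theorem~18]{Chiang} concerns a network with $n$ nodes and $k=O(1)$
groups, the smallest of which has $n/\tau$ nodes. It says that
$C\tau^4n\log^2n$ uniformly sampled entries give exact recovery with
probability at least $1-n^{-3}$.

Their argument computes the rank and incoherence of the adjacency matrix and
then applies a theorem of \citet{CT}, whose long moment calculation carries
the difficulty. The simplest substitute that we know of is the golfing
argument of \citet{Gross} and \citet{Recht}. It derives three concentration
estimates, two of them from the operator Bernstein inequality, splits the
sample into about $\log n$ independent batches, builds an approximate dual
certificate one batch at a time, and shows that an approximate certificate is
enough.

Our aim is to show that signed networks need none of this machinery. The
adjacency matrix is constant on \emph{blocks}. Within a block, the
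perturbations that are hard to control have the form $f(i)-g(j)$, and such
functions are governed by \emph{cuts}. Cuts are few enough for a union bound.
The paper makes the following contributions:
\begin{itemize}
\item We show that trace norm minimization recovers the network from
\emph{every} sample that approximately preserves the cuts of each block
(Theorem~\ref{thm:det}).
\item We deduce the recovery theorem of \citet{Chiang} in full, using only the
scalar Chernoff bound and the singular value decomposition
(Theorem~\ref{thm:main}).
\item The same proof removes the assumption $k=O(1)$ and lowers the sample
size to $O(\tau n\log n)$. This rate also follows from the recent and much
more involved general theorems of \citet{Hariri} and \citet{Yan}. Our
contribution is the proof.
\end{itemize}

The argument moves from single blocks to the whole network.
Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:cuts} shows that
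random samples preserve cuts. Section~\ref{sec:block} uses this to control a
perturbation on one block, and Section~\ref{sec:global} adds up the blocks.
Section~\ref{sec:related} discusses earlier work and the origins of the ideas
used, and Section~\ref{sec:conclusion} concludes.

\section{Signed Networks and Trace Norm Minimization}
\label{sec:prelim}

We begin with the model, the recovery problem and the standard facts that the
proof uses.

\subsection{Weak Balance and Sign Prediction}

\begin{definition}[Weakly Balanced Networks]
Let $V_1,\dots,V_k$ be a partition of $[n]=\{1,\dots,n\}$ into groups of sizes
$n_1,\dots,n_k\ge1$. The corresponding complete $k$-weakly balanced network
has adjacency matrix $A^\star$, where $A^\star_{ij}=1$ if $i$ and $j$ lie in
the same group and $A^\star_{ij}=-1$ otherwise. Its group imbalance is
$\tau=\max_a n/n_a$.
\end{definition}

We observe $A^\star$ on a set $\Omega\subseteq[n]\times[n]$ of $m\ge1$ entries
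and put $p=m/n^2$. The set is \emph{uniformly sampled} if it is uniform among
all sets of size $m$. Section~\ref{sec:undirected} treats the sampling of
undirected edges. The predicted network is the solution of
\begin{equation}
\label{eq:program}
\text{minimize }\ \|X\|_*\quad\text{subject to}\quad
X_{ij}=A^\star_{ij}\ \text{ for all }(i,j)\in\Omega,
\end{equation}
where the trace norm $\|X\|_*$ is the sum of the singular values of
$X\in\mathbb{R}^{n\times n}$. Logarithms are natural. We assume $n\ge2$, since
the probability bound $1-n^{-3}$ says nothing for $n=1$.

\subsection{Standard Tools}

Write $\langle Z,X\rangle=\operatorname{tr}(Z^TX)$, and let $\|Z\|$ be the
spectral norm. The singular value decomposition (SVD) of $X$ gives
$\langle Z,X\rangle\le\|Z\|\,\|X\|_*$. Beyond such linear algebra we use only
the following bound.

\begin{theorem}[Chernoff Bound]
\label{thm:chernoff}
Let $Y$ be the sum of a fixed number of terms drawn uniformly without
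replacement from a finite list of numbers in $[0,1]$. Then for $0<\eta\le1$,
\[
\Pr\bigl(|Y-\E Y|>\eta\,\E Y\bigr)\le2\exp(-\eta^2\,\E Y/3).
\]
\end{theorem}

This is the usual multiplicative form of \citet[Theorems~1 and~4]{Hoeffding}.

\section{Local Analysis: Sampling Preserves Cuts}
\label{sec:cuts}

A \emph{block} is a set $B=I\times J$, where $I$ and $J$ are groups, possibly
equal. For $h:B\to\mathbb{R}$, define the true mean, the sampled mean and the
sampling error by
\[
\mu(h)=\frac1{|B|}\sum_{(i,j)\in B}h(i,j),\qquad
\nu(h)=\frac1{p|B|}\sum_{(i,j)\in B\cap\Omega}h(i,j),\qquad
\Delta(h)=\nu(h)-\mu(h).
\]
The letter $f$ always denotes a real function of the row index $i\in I$, and
$g$ a real function of the column index $j\in J$. We regard both as functions
on $B$, so that $\mu(fg)=\mu(f)\mu(g)$. Throughout, $\eps=1/400$.

\begin{definition}[Faithful Samples]
The set $\Omega$ is faithful if, in every block and for all $f$ and $g$,
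\begin{equation}
\label{eq:faithful}
\bigl|\Delta(|f-g|)\bigr|\le\eps\,\mu(|f-g|).
\end{equation}
\end{definition}

When $f$ and $g$ are indicator functions, $|f-g|$ is the indicator of a cut in
the complete bipartite graph between $I$ and $J$. Then \eqref{eq:faithful}
says that this cut receives about its fair share of the sample. It is enough
to check this special case.

\begin{lemma}[Random Samples are Faithful]
\label{lem:cuts}
If $\Omega$ is uniformly sampled and $m\ge10^7\,\tau n\log n$, then $\Omega$
is faithful with probability at least $1-n^{-3}$.
\end{lemma}

\begin{proof}
Since $|f-g|=\int_{\mathbb{R}}|\mathbf 1_{f>t}-\mathbf 1_{g>t}|\,dt$, it
suffices to prove \eqref{eq:faithful} for $f=\mathbf 1_S$ and $g=\mathbf 1_T$,
where $S\subseteq I$ and $T\subseteq J$. In this case it reads
\begin{equation}
\label{eq:cut}
\bigl|\,|\Omega\cap D|-p|D|\,\bigr|\le\eps p|D|,\qquad
D=\{(i,j)\in B:\mathbf 1_S(i)\ne\mathbf 1_T(j)\}.
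\end{equation}
Put $\alpha=|S|/|I|$, $\beta=|T|/|J|$ and $s=|S|+|T|$. Complementing both $S$
and $T$ leaves $D$ unchanged, so we may assume $\alpha+\beta\le1$. We may also
assume $s\ge1$, as otherwise $D$ is empty. Now
$2\alpha\beta\le(\alpha+\beta)^2/2\le(\alpha+\beta)/2$, and therefore
\begin{equation}
\label{eq:size}
|D|=(\alpha+\beta-2\alpha\beta)|B|\ge\frac{|S||J|+|T||I|}{2}\ge\frac{sn}{2\tau}.
\end{equation}
Thus $\eps^2p|D|/3\ge10s\log n$, and by Theorem~\ref{thm:chernoff},
\eqref{eq:cut} fails with probability at most $2n^{-10s}$. There are at most
$n^2$ blocks, and each has at most $(2n)^s\le n^{2s}$ pairs $(S,T)$ with a
given $s$. The total failure probability is at most
$2n^2\sum_{s\ge1}n^{-8s}\le4n^{-6}\le n^{-3}$.
\end{proof}

The rest of the proof is deterministic.

\section{Beyond Cuts: Controlling One Block}
\label{sec:block}

In this section $\Omega$ is faithful and the block $B=I\times J$ is fixed.
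Replacing $g$ by $-g$ shows that \eqref{eq:faithful} also holds for $|f+g|$.
Applying \eqref{eq:faithful} to the positive and negative parts of one
function, with the other function equal to zero, gives
\begin{equation}
\label{eq:margins}
|\Delta(f)|\le\eps\,\mu(|f|),\qquad|\Delta(g)|\le\eps\,\mu(|g|).
\end{equation}

\subsection{From Differences to Products}

To work with the trace norm, we need the sample to estimate the mean of a rank
one matrix $fg$. This follows by writing a product as an integral of absolute
values.

\begin{lemma}[Products]
\label{lem:products}
If $\mu(f^2)=\mu(g^2)=1$, then $|\Delta(fg)|\le5\sqrt\eps$.
\end{lemma}

\begin{proof}
For $t>0$, define a function on $B$ by
\[
\varphi_t=\operatorname{sign}(fg)\min\bigl(tf^2,\,g^2/t\bigr)
=\tfrac12\Bigl|\,tf|f|+g|g|/t\,\Bigr|-\tfrac12\Bigl|\,tf|f|-g|g|/t\,\Bigr|.
\]
Then $fg=\frac12\int_0^\infty\varphi_t\,\frac{dt}t$ at every point of $B$.
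Indeed, both sides vanish where $fg=0$. Elsewhere, the integrals of
$\varphi_t/t$ below and above $t=|g/f|$ are each equal to $fg$.

By \eqref{eq:margins}, $\nu(f^2)$ and $\nu(g^2)$ are at most $2$. So the first
expression for $\varphi_t$ gives $|\Delta(\varphi_t)|\le3\min(t,1/t)$. The
second expression and \eqref{eq:faithful} give
$|\Delta(\varphi_t)|\le\eps(t+1/t)$. Both bounds, and the measure $dt/t$, are
invariant under $t\mapsto1/t$. Hence
\[
|\Delta(fg)|\le\int_0^1\min\Bigl(3t,\frac{2\eps}t\Bigr)\frac{dt}t
\le\int_0^{\sqrt\eps}3\,dt+\int_{\sqrt\eps}^\infty\frac{2\eps}{t^2}\,dt
=5\sqrt\eps.\qedhere
\]
\end{proof}

\subsection{Matrices that Vanish on the Sample}

Any $I\times J$ matrix $H$ can be written as
\begin{equation}
\label{eq:centering}
H=f+g+R,
\end{equation}
where $f(i)$ is the mean of row $i$, and $g(j)$ is the mean of column $j$
minus $\mu(H)$. Then $\mu(g)=0$, and every row and column of $R$ sums to zero.
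We call $R$ the \emph{centered part} of $H$. The next lemma says that if $H$
vanishes on the sample, then its mean is small compared with its centered
part.

\begin{lemma}[Block Means]
\label{lem:block}
Let $H$ be an $I\times J$ matrix that vanishes on $B\cap\Omega$, with centered
part $R$. Then
\[
\sqrt{|B|}\;|\mu(H)|\le0.3\,\|R\|_*,
\]
and $R=0$ implies $H=0$.
\end{lemma}

\begin{proof}
Let $\rho=\|R\|_*/\sqrt{|B|}$. Rescaling the SVD gives $R=\sum_lc_lf_lg_l$,
where $c_l>0$, $\sum_lc_l=\rho$ and $\mu(f_l^2)=\mu(g_l^2)=1$. Each $f_l$ lies
in the column space of $R$, so $\mu(f_l)=0$ and hence $\mu(f_lg_l)=0$. Using
Lemma~\ref{lem:products} for the first bound below, and
$|f_lg_l|\le(f_l^2+g_l^2)/2$ with \eqref{eq:margins} for the second, we get
\[
|\nu(R)|\le5\sqrt\eps\,\rho,\qquad\nu(|R|)\le(1+\eps)\rho.
\]

Let $h=f+g$ as in \eqref{eq:centering}. On $B\cap\Omega$ we have $h=-R$, so
\eqref{eq:faithful} gives
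\[
\mu(|h|)\le\frac{\nu(|h|)}{1-\eps}=\frac{\nu(|R|)}{1-\eps}\le2\rho.
\]
In particular, $R=0$ forces $h=0$ and so $H=0$.

Since $f(i)$ is the mean of row $i$ of $h$, we have $\mu(|f|)\le2\rho$. Since
$g=h-f$, we have $\mu(|g|)\le4\rho$. By \eqref{eq:margins},
$|\Delta(h)|\le6\eps\rho$. Finally,
$\mu(H)=\mu(h)=\nu(h)-\Delta(h)=-\nu(R)-\Delta(h)$, and so
$|\mu(H)|\le(5\sqrt\eps+6\eps)\rho\le0.3\rho$.
\end{proof}

\section{Global Analysis: Recovering the Whole Network}
\label{sec:global}

\subsection{Sign Prediction via the Trace Norm}
\label{sec:recovery}

A perturbation of $A^\star$ may lower the trace norm through its block means,
but it raises the trace norm through its centered parts.
Lemma~\ref{lem:block} shows that the second effect is the larger one.

\begin{theorem}[Recovery from Faithful Samples]
\label{thm:det}
If $\Omega$ is faithful, then $A^\star$ is the unique minimizer of
\eqref{eq:program}.
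\end{theorem}

\begin{proof}
Let $U$ be the $n\times k$ matrix with orthonormal columns
$\mathbf 1_{V_a}/\sqrt{n_a}$, and let $w=(\sqrt{n_1},\dots,\sqrt{n_k})^T$.
Then
\[
A^\star=UMU^T,\qquad M=2\operatorname{diag}(n_1,\dots,n_k)-ww^T.
\]
The quadratic form of $M$ is nonnegative on the hyperplane $w^\perp$, so $M$
has at most one negative eigenvalue. Let $v$ be a unit eigenvector for it, or
let $v=0$ if there is none. The matrix $W=\Id-2vv^T$ is orthogonal, and
$\langle W,M\rangle=\|M\|_*=\|A^\star\|_*$.

Let $H\ne0$ be an $n\times n$ matrix that vanishes on $\Omega$, and put
\[
K=U^THU,\qquad R=(\Id-UU^T)\,H\,(\Id-UU^T).
\]
On the block $V_a\times V_b$, the mean of $H$ is $K_{ab}/\sqrt{n_an_b}$, and
the centered part of $H$ is the corresponding block $R^{ab}$ of $R$. By
Lemma~\ref{lem:block}, $R\ne0$ and $|K_{ab}|\le0.3\,\|R^{ab}\|_*$.

Let $R=\sum_l\sigma_lx_ly_l^T$ be an SVD with all $\sigma_l>0$, and write
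$x^a$ for the restriction of a vector $x$ to $V_a$. Then
$\|R^{ab}\|_*\le\sum_l\sigma_l\|x_l^a\|\,\|y_l^b\|$. For unit vectors $x$ and
$y$, the Cauchy--Schwarz inequality gives
\[
\sum_{a,b}|W_{ab}|\,\|x^a\|\,\|y^b\|
\le\sum_a\|x^a\|\,\|y^a\|
+2\Bigl(\sum_a|v_a|\,\|x^a\|\Bigr)\Bigl(\sum_b|v_b|\,\|y^b\|\Bigr)\le3.
\]
It follows that
$|\langle W,K\rangle|\le0.3\sum_{a,b}|W_{ab}|\,\|R^{ab}\|_*\le0.9\,\|R\|_*$.

All the $x_l$ and $y_l$ are orthogonal to the columns of $U$. Hence
$Z=UWU^T+\sum_lx_ly_l^T$ has spectral norm $1$, and
$x_l^T(A^\star+H)y_l=x_l^TRy_l=\sigma_l$. Therefore
\begin{align*}
\|A^\star+H\|_*\ge\langle Z,A^\star+H\rangle
&=\langle W,M\rangle+\langle W,K\rangle+\|R\|_*\\
&\ge\|A^\star\|_*+0.1\,\|R\|_*>\|A^\star\|_*.\qedhere
\end{align*}
\end{proof}

Lemma~\ref{lem:cuts} and Theorem~\ref{thm:det} immediately give the main
result.

\begin{theorem}[Recovery from Random Samples]
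\label{thm:main}
Let $A^\star$ be a complete $k$-weakly balanced network with $n$ nodes and
group imbalance $\tau$, where $k$ is arbitrary. If $\Omega$ is uniformly
sampled and
\[
|\Omega|\ge10^7\,\tau n\log n,
\]
then $A^\star$ is the unique minimizer of \eqref{eq:program} with probability
at least $1-n^{-3}$.
\end{theorem}

Since $\tau\ge1$ and $\log n>1/2$, the hypothesis holds whenever
$|\Omega|\ge C\tau^4n\log^2n$ with $C=2\cdot10^7$. So Theorem~\ref{thm:main}
contains Theorem~18 of \citet{Chiang}. We have not tried to optimize the
constant. On the same event the groups are recovered as well, because two
nodes share a group exactly when their rows of $A^\star$ agree.

\subsection{Sampling Undirected Edges}
\label{sec:undirected}

In an undirected network one may prefer to sample a fixed number of unordered
pairs of distinct nodes, uniformly and without replacement. Then $\Omega$ is
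symmetric and avoids the diagonal. Theorem~\ref{thm:main} holds in this model
with $10^8$ in place of $10^7$.

To see this, take $p=|\Omega|/(n(n-1))\ge|\Omega|/n^2$. The value of $p$ plays
no role in Sections~\ref{sec:block} and~\ref{sec:recovery}, so only the
probability of \eqref{eq:cut} has to be checked. The cut $D$ has at most $s$
diagonal entries. Also $|\Omega|\le n^2$ forces $n/\tau\ge10^8\log n$, so
\eqref{eq:size} gives $s\le\eps|D|/2$. Hence $Y=|\Omega\cap D|$ satisfies
$(1-\eps/2)p|D|\le\E Y\le p|D|$. Each sampled pair contributes $0$, $1$ or $2$
to $Y$. Applying Theorem~\ref{thm:chernoff} to $Y/2$ with $\eta=\eps/2$, we
find that \eqref{eq:cut} fails with probability at most
\[
2\exp(-\eps^2\,\E Y/24)\le2\exp(-\eps^2p|D|/30)\le2n^{-10s}.
\]
The union bound is unchanged.

\section{Related Work}
\label{sec:related}

The low rank model of signed networks and its recovery theorem are due to
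\citet{Hsieh} and \citet{Chiang}. Block-constant matrices have also been
completed with estimators other than \eqref{eq:program}, for instance by
\citet{Aditya} and \citet{Gao}.

Exact completion by trace norm minimization began with \citet{CR} and
\citet{CT}. The golfing scheme of \citet{Gross} and \citet{Recht} shortened
the proof considerably, and it remains the textbook argument \citep{BSS}. For
$A^\star$, Recht's theorem gives a sample size of $O(\tau^2n\log^2n)$. The
refinements of \citet{Chen} and \citet{DC} give $O(\tau n\log^2n)$ and
$O(\tau\log(2\tau)\,n\log n)$. Recently \citet{Hariri} and \citet{Yan} reached
the optimal rate for general incoherent matrices, which gives
$O(\tau n\log n)$ here. The former estimates trace moments of a truncated
Neumann series, and the latter use $U$-statistics and a noncommutative
Rosenthal inequality. All of these proofs construct an exact or approximate
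dual certificate supported on $\Omega$. They cover far more matrices than our
proof, which depends on the block structure.

Closest in spirit to Theorem~\ref{thm:det} are the deterministic guarantees of
\citet{BJ}, \citet{BV} and \citet{Lee}. They combine spectral properties of
the whole sampling graph with incoherence assumptions, whereas we impose a cut
condition on each block. Arguing directly about perturbations that vanish on
$\Omega$ is the null space viewpoint of \citet{RXH}, and the test matrix $Z$
is the standard subgradient used by \citet{CR}. Estimating a sampled mean by
splitting a matrix into rank one terms appears in \citet{HSS}.

Our first two lemmas adapt known ideas from graph theory.
Lemma~\ref{lem:cuts} is the cut sampling argument of \citet{Karger} for
complete bipartite graphs, where the cuts can be counted directly. It is
combined with the level set formula familiar from Cheeger inequalities.
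Lemma~\ref{lem:products} is a weak form of the converse to the expander mixing
lemma of \citet{BL}, whose theorem has the sharper dependence
$\eps\log(1/\eps)$. That converse has been used to pass from cuts to spectral
bounds by \citet{BST} and \citet{Dikstein}. Since $\sqrt\eps$ is enough for
us, we could instead use a short integral identity of the kind that is
standard in real interpolation. The step that we have not seen elsewhere is
Lemma~\ref{lem:block}, where an $\ell_1$ estimate for $f+g$ takes the place of
the dual certificate.

\section{Conclusions and Future Work}
\label{sec:conclusion}

We have shown that exact recovery of a weakly balanced network follows from
one combinatorial property of the sample: it approximately preserves the cuts
of each block. A scalar Chernoff bound establishes this property, and
elementary estimates turn it into uniqueness of the trace norm minimizer.

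Two questions are left open. The first is whether a similar $\ell_1$ argument
can handle a fraction of flipped signs, using a suitably penalized program.
The second is whether a weighted version of \eqref{eq:faithful} can cover the
very uneven sampling seen in real networks.

\end{document}
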